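# The size of the replica symmetry breaking order parameter in the Ising spin glass on random regular graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

With $r$ steps of replica symmetry breaking (RSB), the order parameter of the Ising spin glass on a random regular graph is a tower of distributions of distributions. We ask how large this object is when we only need its free energy shift, in every environment, to accuracy $\varepsilon$. The couplings are bounded and the inverse temperature $\beta$ is finite and fixed.

For fixed $r\ge1$ and fixed Parisi parameters, the best worst-case accuracy obtainable with $S$ bits, or with a weighted population of $S$ cavity fields, is $S^{-\Theta(\log_r S)}$. Here $\log_r$ is the $r$-fold iterated logarithm.

For full RSB, $Ce^{4\beta}/\varepsilon$ bits suffice for every Parisi function, with $C$ universal. For a continuous non-constant Parisi function, the optimal exponent of $1/\varepsilon$ is strictly larger than its Sherrington–Kirkpatrick value $1/2$. When the number of steps is unrestricted, populations and finite Markov chains need $\exp(\varepsilon^{-\Theta(1)})$ states in the worst case.

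## Introduction

The mean field theory of spin glasses began with the model of Sherrington and Kirkpatrick (SK) [1]. Parisi solved it through a sequence of approximations with more and more steps of replica symmetry breaking [2], and Talagrand proved the resulting formula [3]. Each step adds two numbers to the order parameter, and the limit is a monotone function.

On sparse graphs, the cavity method of Mézard and Parisi [4] leads to a larger object. The replica symmetric order parameter is a distribution of cavity fields, and each further step replaces the order parameter by a distribution of such parameters. These towers give rigorous bounds on the free energy [5, 6]. For a wide class of models with Poisson degrees, the best such bound was recently proved to be exact [7, 8].

The growth of the tower is regarded as a main obstacle to the full-RSB theory [9, 10]. If the levels are discretized one after the other, every step adds an exponential to the length of the description. Concetti [10] gave the limit of infinitely many steps a meaning on random regular graphs. He represents the cavity field as an arbitrary functional of a Brownian motion and evaluates the free energy through a nonlinear operator, the RSB expectation. He also points out that this representation is redundant.

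In this paper we ask how much information remains once the redundancy is removed. We call two order parameters $\varepsilon$-close if no system can distinguish them by more than $\varepsilon$ in free energy. We then count the bits, and the cavity fields in a weighted population, needed to approximate every order parameter. For bounded couplings, fixed finite $\beta$ and $L=\log(1/\varepsilon)$, the orders of magnitude are as follows.

| Parisi parameters | Bits | Cavity fields |
|---|---|---|
| fixed, one step | $\exp\Theta(\sqrt L)$ | $\exp\Theta(\sqrt L)$ |
| fixed, $r\ge2$ steps | $\exp\Theta(L/\log_{r-1}L)$ | $\exp\Theta(L/\log_{r-1}L)$ |
| worst case over all step functions | between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ | $\exp(\varepsilon^{-\Theta(1)})$ |

Thus every finite level has size $\varepsilon^{-o(1)}$, and each level is strictly larger than the one before. The bound of order $1/\varepsilon$ also holds for continuous RSB. We know of no earlier estimate of these quantities.

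Several ingredients are borrowed. The expansion we use is the discrete form of the series in [10, Section 6.2], and its positivity underlies the bounds of [5, 6]. Moment matching was used by Ghosal and van der Vaart [12] to bound the entropy of normal mixtures, which is analogous to the replica symmetric case. Iterated logarithms are known to appear when counting trees of bounded height [13]. Bounding a Gaussian average one layer at a time is a technique from the theory of neural networks [14, 15]. The new point in that step is a weighting which loses nothing from one RSB level to the next.

Part I recalls the model and formulates the problem. In Part II, Section 2 develops the series expansion, Section 3 treats discrete RSB, Section 4 treats full RSB, and Section 5 concerns Markov approximations.

# Part I. Preliminaries

## 1. The model and the order parameter

The first subsection collects the facts about the RSB expectation that we need. The second defines the size of the order parameter.

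### 1.1 The RSB expectation

Consider the Ising spin glass on a random regular graph of connectivity $c$, with independent, identically distributed symmetric couplings $|J|\le1$. Fix $0<\beta<\infty$ and put $\theta=\tanh\beta$.

Let $\omega_1,\omega_2,\dots$ be independent Brownian motions on $[0,1]$ with standard Gaussian starting points, and let $(\mathcal F_q)$ be their filtration. A *Parisi order parameter* (POP) is a nondecreasing function $x:[0,1]\to[0,1]$. A *claim* is a bounded functional $\Psi$ of finitely many $\omega_i$. Its *RSB expectation* is $\Sigma(\Psi,x)=\mathbb E\,\phi(0)$, where $\phi$ is the bounded adapted solution of
$$\phi(q)=\Psi-\int_q^1 z\cdot d\omega+\frac12\int_q^1x(s)\,|z(s)|^2\,ds .$$

We say that $x$ is an *$r$-step POP* if it vanishes on $[0,q_0]$ and equals $x_j$ on $(q_{j-1},q_j]$, where
$$0\le q_0<\dots<q_r=1,\qquad 0<x_1<\dots<x_r<1 .$$

We use two facts from [10, Section 5.3] and [11, Theorems 1.5 and 1.6]. For an $r$-step POP,
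$$\phi(q_{j-1})=\frac1{x_j}\log\mathbb E\big[e^{x_j\phi(q_j)}\,\big|\,\mathcal F_{q_{j-1}}\big],\qquad \Sigma(\Psi,x)=\mathbb E\,\phi(q_0).\tag{1.1}$$
For any two POPs and $|\Psi|\le b$,
$$|\Sigma(\Psi,x)-\Sigma(\Psi,x')|\le C_b\,\|x-x'\|_\infty .\tag{1.2}$$
Rounding $x$ down to a finite grid in $[0,1)$ that contains $0$ gives a step POP, apart from irrelevant values at finitely many points. So step POPs approximate every POP.

We describe a cavity field functional $h$ by its magnetization $m=\tanh\beta h$. Let $\mathcal M$ be the set of all measurable $[-1,1]$-valued functionals of one Brownian motion. Up to an additive constant, the free energy functional of [10] is
$$\Phi(m,x)=\overline{\Sigma\Big(\log\sum_{\sigma=\pm1}\prod_{i=1}^c\big(1+\sigma\theta_i\,m(\omega_i)\big),x\Big)}-\frac c2\,\overline{\Sigma\Big(\log\big(1+\theta_1m(\omega_1)m(\omega_2)\big),x\Big)} ,$$
where $\theta_i=\tanh\beta J_i$ and the bar averages the couplings.

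### 1.2 Formulation of the problem

For $m,g\in\mathcal M$ put
$$\kappa_x(m,g)=-\Sigma\big(\log(1-\theta\,m(\omega_1)g(\omega_2)),x\big).$$

**Definition 1.1.** The *cavity distance* is the pseudometric
$$d_x(m,m')=\sup_{g\in\mathcal M}|\kappa_x(m,g)-\kappa_x(m',g)| .$$
The *entropy* $H_x(\varepsilon)$ is the logarithm of the least number of $d_x$-balls of radius $\varepsilon$ that cover $\mathcal M$.

Thus $H_x(\varepsilon)/\log 2$ is the number of bits in an order parameter at accuracy $\varepsilon$. By (1.2),
$$|d_x-d_{x'}|\le C_\beta\|x-x'\|_\infty .\tag{1.3}$$

We now recall the towers. Let $\mathcal P_0=[-1,1]$, and let $\mathcal P_{j+1}$ be the compact space of probability measures on $\mathcal P_j$. An element of $\mathcal P_j$ is a *tower of height $j$*.

Given a filtration $\mathcal G_0\subset\dots\subset\mathcal G_r$ and a $\mathcal G_r$-measurable $m$, put $\mu_0=m$, and let $\mu_j$ be the conditional law of $\mu_{j-1}$ given $\mathcal G_{r-j}$. The law of $\mu_r$ is the *tower of $m$*, and it has height $r+1$. For an $r$-step POP we take $\mathcal G_j=\mathcal F_{q_j}$. Every tower of height $r+1$ then arises from some $m\in\mathcal M$: sample its levels successively, using the starting point and the increments over the intervals $(q_{j-1},q_j]$.

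Write
$$(y_0,y_1,\dots,y_r,y_{r+1})=(1,x_r,\dots,x_1,0).$$
By (1.1) and independence, $\kappa_x(m,g)$ is the value of $-\varphi_{r+1}$ at the towers of $m$ and $g$, where
$$\varphi_0(m,g)=\log(1-\theta mg),\qquad \varphi_j(\mu,\mu')=\frac1{y_j}\log\iint e^{y_j\varphi_{j-1}}\,d\mu\,d\mu' .\tag{1.4}$$
The last step, with $y_{r+1}=0$, is the plain integral. For a step POP we therefore identify functionals with their towers. Note that a level at which both towers are point masses leaves $\varphi$ unchanged.

**Definition 1.2.** A tower has *width at most $S$* if it is the tower of a function of $Y_r$, where $Y_0,\dots,Y_r$ is a possibly inhomogeneous Markov chain on $S$ states, in its own filtration. For a step POP, $S_x(\varepsilon)$ is the least $S$ such that every $m\in\mathcal M$ is within distance $\varepsilon$ of a tower of width at most $S$.

The main example is a *population* of $S$ fields. This is a finite rooted tree with transition probabilities on its edges and a magnetization on each of its $S$ leaves. The state of the chain is the current node.

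The next proposition shows that $d_x$ controls the effect of a cavity field on an arbitrary system.

**Proposition 1.3.** Let the claims $\Psi$ and $g$, with $|g|\le1$, not depend on $\omega_1$. For every POP, replacing $m$ by $m'$ changes
$$\Sigma\big(\Psi+\log(1-\theta\,m(\omega_1)g),x\big)$$
by at most $d_x(m,m')$. In particular, $|\Phi(m,x)-\Phi(m',x)|\le2c\,d_x(m,m')$.

*Proof.* By (1.2) and (1.3) we may assume that $x$ is a step POP. Let $\phi$ and $\phi'$ solve (1.1) for $\Psi$ and for the displayed claim. Let $\mathbb Q$ have density
$$\prod_{j=1}^r e^{x_j(\phi(q_j)-\phi(q_{j-1}))} .$$
Each factor has conditional mean one, and $\phi'-\phi$ satisfies (1.1) under $\mathbb Q$. Under $\mathbb Q$ the path $\omega_1$ keeps its law and remains independent of the others.

Hence the displayed quantity equals $\Sigma(\Psi,x)-\kappa_x(m,g')$, where $g'\in\mathcal M$ has the tower that $g$ has under $\mathbb Q$. Since $g'$ does not depend on $m$, the first assertion follows.

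Both claims in $\Phi$ have this form with respect to each of their sites. Replacing the sites one at a time gives the constant $c+2\cdot c/2$. ∎

# Part II. The size of the order parameter

## 2. Series expansion

In this section $x$ is an $r$-step POP. We expand $\kappa_x$ over trees of replicas, and then count the trees.

### 2.1 Moments of a tower

The only *shape* of height $0$ is a leaf $\bullet$, of size $1$. A shape $\tau$ of height $j+1$ is a nonempty finite multiset of shapes of height $j$. Its size is its number of leaves, $|\tau|=\sum_{\sigma\in\tau}|\sigma|$. Sums and products over $\sigma\in\tau$ respect multiplicities.

The *moments* of a tower are indexed by the shapes of the same height:
$$M_\bullet(m)=m,\qquad M_\tau(\mu)=\int\prod_{\sigma\in\tau}M_\sigma(\nu)\,\mu(d\nu).$$
They are continuous and take values in $[-1,1]$. Physically, $M_\tau$ is the multi-overlap of $|\tau|$ replicas with genealogy $\tau$.

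Put $\kappa_j=(1-e^{y_j\varphi_j})/y_j$ for $j\le r$, and $\kappa_{r+1}=-\varphi_{r+1}=\kappa_x$. Let
$$p_j(b)=\frac1{b!}\prod_{i=1}^{b-1}(iy_j-y_{j+1}),\qquad\Delta=\min_{0\le j\le r}(y_j-y_{j+1}).$$
In particular, $p_j(1)=1$ and $p_j(2)=(y_j-y_{j+1})/2$.

**Lemma 2.1.** We have
$$\kappa_{j+1}(\mu,\mu')=\iint\sum_{b\ge1}p_j(b)\,\kappa_j^{\,b}\;d\mu\,d\mu'.\tag{2.1}$$
There are weights $w(\tau)\ge(\Delta/2)^{|\tau|-1}$, independent of $\theta$, such that
$$\kappa_j(\mu,\mu')=\sum_{\tau\text{ of height }j}w(\tau)\,\theta^{|\tau|}M_\tau(\mu)M_\tau(\mu').\tag{2.2}$$
At height $r+1$ they satisfy $\sum_{|\tau|=k}w(\tau)=1/k$.

*Proof.* By (1.4), $\kappa_{j+1}$ is the double integral of
$$\frac{1-(1-y_j\kappa_j)^{y_{j+1}/y_j}}{y_{j+1}},$$
read as a limit when $y_{j+1}=0$. The binomial series of this expression is the one in (2.1), and it converges for $|y_j\kappa_j|<1$.

Formula (2.2) holds for $j=0$ with $w(\bullet)=1$. Suppose it holds at height $j$ with positive weights. It is then dominated term by term by the case $m=g=1$, in which $y_j\kappa_j=1-(1-\theta)^{y_j}<1$. We may therefore substitute it in (2.1).

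This gives (2.2) at height $j+1$. If $\tau$ has $b$ elements and $o(\tau)\ge1$ distinct orderings, its weight is
$$w(\tau)=o(\tau)\,p_j(b)\prod_{\sigma\in\tau}w(\sigma).$$
Since $iy_j-y_{j+1}\ge i\Delta$, we have $p_j(b)\ge\Delta^{b-1}/b\ge(\Delta/2)^{b-1}$. The lower bound on $w$ follows by induction.

Finally, $m=g=1$ gives $\sum_\tau w(\tau)\theta^{|\tau|}=-\log(1-\theta)$ at height $r+1$. Comparing powers of $\theta$ proves the last assertion. ∎

In particular, each $\kappa_j$ is a positive semidefinite kernel. At height $r+1$ write $a_\tau=w(\tau)\theta^{|\tau|}$. Then
$$\frac12\sum_\tau a_\tau\big(M_\tau(m)-M_\tau(m')\big)^2\ \le\ d_x(m,m')\ \le\ \sum_\tau a_\tau\big|M_\tau(m)-M_\tau(m')\big| .\tag{2.3}$$
For the left inequality, test with $g=m$ and $g=m'$ and subtract.

### 2.2 The number of shapes

Let $t_j(K)$ be the number of shapes of height $j$ and size at most $K$. It is nondecreasing in $j$. Define
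$$\psi_0(K)=\log K,\qquad\psi_1(K)=\sqrt K,\qquad\psi_r(K)=\frac K{\log_{r-1}K}\quad(r\ge2).$$

**Lemma 2.2.** We have $t_j(K)<(j+1)^K$ for $j\ge1$. For each $r\ge1$ and large $K$, $\log t_{r+1}(K)\le C_r\psi_r(K)$.

*Proof.* Order the leaves of a shape in a planar way. The shape is determined by the heights of the common ancestors of consecutive leaves. Hence $t_j(K)\le\sum_{k\le K}j^{k-1}<(j+1)^K$.

Let $G_j(s)=\sum e^{-s|\tau|}$, summed over the shapes of height $j$. Then $G_1(s)\le1/s$, and the generating function for multisets is
$$1+G_{j+1}(s)=\exp\sum_{i\ge1}G_j(is)/i .$$
Thus $\log G_2(s)\le2/s$. Moreover $G_j(is)\le e^{-(i-1)s}G_j(s)$, so $\log G_{j+1}(s)\le2G_j(s)/s$ for $s\le1$.

By induction, $G_{r+1}(s)\le\exp_r(2r/s)$ for $s\le1$, where $\exp_r$ is the iterated exponential. Therefore
$$\log t_{r+1}(K)\le sK+\exp_{r-1}(2r/s).$$
Take $s=K^{-1/2}$ if $r=1$, and $s=2r/\log_{r-1}\sqrt K$ if $r\ge2$. ∎

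## 3. The discrete-RSB order parameter

This section determines the size of the order parameter for a fixed number of steps. Constants may depend on $\beta$ and $x$, and $L=\log(1/\varepsilon)$.

**Theorem 3.1.** Let $x$ be an $r$-step POP with $r\ge1$. As $\varepsilon\to0$,
$$\log H_x(\varepsilon)\asymp\log S_x(\varepsilon)\asymp\psi_r(L).$$
The upper bound on $S_x$ is achieved by populations.

The relation $\log S\asymp\psi_r(L)$ is equivalent to $L\asymp\log S\,\log_rS$. Together with Proposition 1.3, this gives the following.

**Corollary 3.2.** For an $r$-step POP with $r\ge1$, there is $a>0$ such that, for large $S$, the infimum of $\Phi(\cdot,x)$ over populations of at most $S$ fields exceeds its infimum over $\mathcal M$ by at most $2c\,S^{-a\log_rS}$.

The proof of the theorem relies on three lemmas.

### 3.1 Approximation by populations

**Lemma 3.3.** For every tower of height $j$ and every $K$, there is a population of at most $\prod_{i=1}^j(t_i(K)+1)$ fields with the same moments of size at most $K$. For $j=r+1$, their cavity distance is at most $2\theta^K/(1-\theta)$.

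*Proof.* We use induction on $j$, the case $j=0$ being trivial. The vector $(M_\tau(\mu))_{|\tau|\le K}$ is the $\mu$-average of the continuous map
$$\nu\longmapsto\Big(\prod_{\sigma\in\tau}M_\sigma(\nu)\Big)_{|\tau|\le K}$$
on the compact space $\mathcal P_{j-1}$. By Carathéodory's theorem, it is a convex combination of at most $t_j(K)+1$ values of this map. Replace each of the corresponding towers $\nu$ by a population, using the induction hypothesis.

The distance estimate follows from (2.3) and $\sum_{|\tau|=k}a_\tau=\theta^k/k$. ∎

**Lemma 3.4.** With $S=S_x(\varepsilon)$ and $\varepsilon\le1$, we have $H_x(2\varepsilon)\le(r+2)S^2\log(CS/\varepsilon)$.

*Proof.* A tower of width at most $S$ is specified by an initial law, $r$ transition matrices and $S$ magnetizations. These are at most $(r+2)S^2$ numbers.

Let $1/\delta$ be an integer. Round all these numbers to multiples of $\delta$, so that each probability vector stays normalized and moves by at most $S\delta$ in $\ell^1$.

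The moment $M_\tau$ is the mean product of the magnetizations at the leaves, when the chain is run along $\tau$. This involves at most $(r+1)|\tau|$ random draws. So rounding changes $M_\tau$ by at most $((r+1)S+1)|\tau|\delta$.

By (2.3), the tower moves by at most $CS\delta$. Take $1/\delta=\lceil CS/\varepsilon\rceil$ and count the rounded towers. ∎

### 3.2 Independent moments

For the lower bound we show that many moments can be varied independently, with only an exponential loss in amplitude.

**Lemma 3.5.** For every $j\ge0$ there are $a,A>0$ with the following property. For all large $K$ there is a set $\mathcal A$ of shapes of height $j+1$ and size at most $K$ such that $\log|\mathcal A|\ge a\psi_j(K)$ and
$$\big\{(M_\tau(\mu))_{\tau\in\mathcal A}:\mu\in\mathcal P_{j+1}\big\}$$
contains a translate of the cube $[-e^{-AK},e^{-AK}]^{\mathcal A}$.

*Proof.* For $j=0$ we take the ordinary moments of orders $1,\dots,K$. Let $\ell_0,\dots,\ell_K$ be the Lagrange polynomials of the nodes $i/K$. The absolute values of the coefficients of $\ell_i$ sum to at most
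$$\frac{2^KK^K}{i!\,(K-i)!}\le(4e)^K .$$
Given numbers $|u_k|\le(4e)^{-K}/(K+1)$, define a linear functional by $\Lambda(1)=0$ and $\Lambda(t^k)=u_k$ for $1\le k\le K$. The masses $1/(K+1)+\Lambda(\ell_i)$ form a probability measure on the nodes. Its $k$-th moment exceeds that of the uniform measure by exactly $u_k$. This proves the case $j=0$.

For the induction, suppose that $D$ shapes of height $j+1$ and size at most $k$ have moments filling the cube $b+\delta[-1,1]^D$, with $\delta=e^{-Ak}$. For $s\in\{\pm1\}^D$, choose a tower $\nu_s$ with moments $b+\delta s$.

Let $\mathcal A'$ consist of all $n$-element subsets of these $D$ shapes. They are shapes of height $j+2$ and size at most $kn$, and there are $D'=\binom Dn$ of them. For $u\in[-1,1]^{\mathcal A'}$, define the probability measure
$$\mu_u=2^{-D}\sum_s\Big(1+\frac1{D'}\sum_{\tau\in\mathcal A'}u_\tau\prod_{\sigma\in\tau}s_\sigma\Big)\delta_{\nu_s}.$$
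The products of signs are orthonormal, and no member of $\mathcal A'$ contains another. Hence
$$M_\tau(\mu_u)=\prod_{\sigma\in\tau}b_\sigma+\frac{\delta^n}{D'}\,u_\tau\qquad(\tau\in\mathcal A').$$
By Lemma 2.2, $D\le(j+2)^k$. So $\delta^n/D'\ge(\delta/D)^n\ge e^{-A'kn}$, with $A'=A+\log(j+2)$.

It remains to choose $k$ and $n$ with $kn\le K$.

For $j=0$, take $k=D=\lfloor\sqrt K\rfloor$ and $n=\lfloor k/2\rfloor$. Then $D'\ge2^n$, so $\log D'$ is at least a constant times $\psi_1(K)$.

For $j\ge1$, take $k=\lceil B\log K\,\log_jK\rceil$ and $n=\lfloor K/k\rfloor$. The ratio $\psi_j(k)/\log K$ tends to $\sqrt B$ if $j=1$, and to $B$ if $j\ge2$. So a large constant $B$ ensures $D\ge K^2$. For large $K$ we obtain
$$\log D'\ge n\log(D/n)\ge n\log K\ge\frac K{3B\log_jK}=\frac{\psi_{j+1}(K)}{3B}.\qquad∎$$

*Proof of Theorem 3.1.* Lemmas 3.3 and 2.2, with $K=\lceil CL\rceil$, give populations showing that
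$$\log S_x(\varepsilon)\le C'\psi_r(L).$$
Lemma 3.4 gives
$$\log H_x(2\varepsilon)\le3\log S_x(\varepsilon)+\log L+C .$$

Now apply Lemma 3.5 with $j=r$, and take one tower for each vertex of the cube. By (2.3) and Lemma 2.1, these $2^{|\mathcal A|}$ towers have mutual distances at least $2(\theta\Delta/2)^Ke^{-2AK}$. This exceeds $2\varepsilon$ when $K=\lfloor a'L\rfloor$ and $a'$ is a small constant. Hence $H_x(\varepsilon)\ge|\mathcal A|\log2$, and
$$\log H_x(\varepsilon)\ge a''\psi_r(L).$$
Since $\log L=o(\psi_r(L))$, the three inequalities prove the theorem. ∎

## 4. The full-RSB order parameter

The constants of the previous section deteriorate as $r$ grows. We now obtain a bound that does not involve $r$, and then a lower bound for continuous RSB.

**Theorem 4.1.**

(a) There is a universal constant $C$ such that, for every POP $x$ and every $\varepsilon>0$,
$$H_x(\varepsilon)\le C\,\frac{e^{4\beta}-1}{\varepsilon}.$$

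(b) Let $x$ be continuous and non-constant. There are $a,\alpha>0$, depending on $\beta$ and $x$, such that $H_x(\varepsilon)\ge a\,\varepsilon^{-1/2}$ for all small $\varepsilon$, and $H_x(\varepsilon)\ge\varepsilon^{-1/2-\alpha}$ along a sequence $\varepsilon\to0$.

For comparison, the SK order parameter is a nondecreasing function $q:[0,1]\to[0,1]$, and only the two-replica term of (2.2) is present. The corresponding distance is $\sup_{q'}|\int(q-\tilde q)q'|$. This is the uniform distance between the concave Lipschitz functions $\int_t^1q$ and $\int_t^1\tilde q$, so the entropy has order $\varepsilon^{-1/2}$ [17]. The entropy on the random regular graph is therefore not of the same order as this one, but is at most of the order of its square.

### 4.1 A bound uniform in the number of steps

We use three standard inequalities [16, Section 3.3]. Below, $\gamma$ is a standard Gaussian vector and $C$ is universal.

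- *Sudakov–Fernique.* If two continuous centered Gaussian processes on a compact space satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(X'_s-X'_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup X'$.
- *Sudakov.* A set $\mathcal K\subset\mathbb R^n$ with $\mathbb E\sup_{v\in\mathcal K}\gamma\cdot v\le W$ is covered by at most $\exp(CW^2/\delta^2)$ Euclidean balls of radius $\delta$.
- *Dual Sudakov.* If a seminorm satisfies $\mathbb E\|\gamma\|_*\le W$, then a Euclidean ball of radius $\delta$ is covered by at most $\exp(CW^2\delta^2/t^2)$ balls of radius $t$ for that seminorm.

The main estimate is the following.

**Lemma 4.2.** For any height $j$ and any finitely supported weights $b_\tau\ge0$ on the shapes of that height,
$$\mathbb E\sup_{\mu\in\mathcal P_j}\sum_\tau\sqrt{b_\tau}\,\gamma_\tau M_\tau(\mu)\le\Big(\sum_\tau b_\tau|\tau|^2\Big)^{1/2}.$$

*Proof.* For $j=0$ the left side is $\sqrt{b_\bullet}\,\mathbb E|\gamma_\bullet|$, so the inequality holds.

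At height $j+1$ the sum is affine in $\mu$. Its supremum is therefore the supremum over $\nu\in\mathcal P_j$ of
$$X_\nu=\sum_\tau\sqrt{b_\tau}\,\gamma_\tau\prod_{\sigma\in\tau}M_\sigma(\nu).$$
Put $D_\sigma=|M_\sigma(\nu)-M_\sigma(\nu')|$. All moments lie in $[-1,1]$, so by telescoping and the Cauchy–Schwarz inequality,
$$\mathbb E(X_\nu-X_{\nu'})^2\le\sum_\tau b_\tau\Big(\sum_{\sigma\in\tau}D_\sigma\Big)^2\le\sum_\tau b_\tau|\tau|\sum_{\sigma\in\tau}\frac{D_\sigma^2}{|\sigma|}=\sum_\sigma b'_\sigma D_\sigma^2 .$$
Here $b'_\sigma=\sum_\tau n_\sigma(\tau)\,b_\tau|\tau|/|\sigma|$, and $n_\sigma(\tau)$ is the multiplicity of $\sigma$ in $\tau$.

By the Sudakov–Fernique inequality, we may replace $X_\nu$ by $\sum_\sigma\sqrt{b'_\sigma}\,\gamma_\sigma M_\sigma(\nu)$. The new weights satisfy
$$\sum_\sigma b'_\sigma|\sigma|^2=\sum_\tau b_\tau|\tau|\sum_{\sigma\in\tau}|\sigma|=\sum_\tau b_\tau|\tau|^2 ,$$
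so the induction hypothesis completes the proof. ∎

*Proof of Theorem 4.1(a).* By (1.3) it suffices to treat step POPs. Choose $K$ with $2\theta^K/(1-\theta)\le\varepsilon/2$. Put
$$v(m)=\big(\sqrt{a_\tau}\,M_\tau(m)\big)_{|\tau|\le K},\qquad\mathcal K=v(\mathcal M),\qquad\|u\|_*=\sup_{v\in\mathcal K}|u\cdot v| .$$
By (2.2),
$$d_x(m,m')\le\|v(m)-v(m')\|_*+\varepsilon/2 .$$
Lemmas 4.2 and 2.1 give $\mathbb E\sup_{v\in\mathcal K}\gamma\cdot v\le W$, where
$$W^2=\sum_{k\ge1}k\theta^k=\frac{\theta}{(1-\theta)^2}=\frac{e^{4\beta}-1}4 .$$
Since $0\in\mathcal K$, we also have $\mathbb E\|\gamma\|_*\le2W$.

Cover $\mathcal K$ by Euclidean balls of radius $\sqrt\varepsilon$, and each of these by $\|\cdot\|_*$-balls of radius $\varepsilon/4$. By the Sudakov inequality and its dual, at most $\exp(CW^2/\varepsilon)$ balls are needed in total. In each one that meets $\mathcal K$, choose a point $v(m)$. The chosen functionals form an $\varepsilon$-net for $d_x$. ∎

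### 4.2 The lower bound

In this subsection $x$ is continuous and non-constant. Fix $\eta>0$ and an interval $I$ of length $2\eta$ whose closure lies in $(x(0),x(1))$. We consider auxiliary parameters $y_1>\dots>y_j$ in the closure of $I$, and the kernel $\kappa_j$ they define.

Let $(\nu_e)_{e\in E}$ be a finite family of towers of height $j$. Its *spectrum* $\lambda_1\ge\lambda_2\ge\cdots$ consists of the eigenvalues of
$$Q(f)=\frac1{|E|^2}\sum_{e,e'}\kappa_j(\nu_e,\nu_{e'})f(e)f(e')$$
on functions of zero mean, with the norm $\|f\|^2=|E|^{-1}\sum_ef(e)^2$.

**Lemma 4.3.** For every such family and every $\lambda_i>0$, we have $H_x(\lambda_i/80)\ge i/3$.

*Proof.* By comparison of volumes, the unit ball of the span of the first $i$ eigenfunctions contains $2^i$ functions at mutual distances at least $1/2$. For each of them, with positive and negative parts $f_\pm$, put
$$\mu_f^\pm=\frac1{|E|}\sum_e\big(f_\pm(e)+t\big)\delta_{\nu_e},\qquad t=1-\frac1{2|E|}\sum_e|f(e)| .$$
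These are towers of height $j+1$.

Set $y_{j+1}=0$. Let $|\cdot|$ be the Hilbert seminorm that $\kappa_{j+1}$ defines on signed measures. By (2.1), $p_j(1)=1$ and positivity,
$$\big|(\mu_f^+-\mu_f^-)-(\mu_{f'}^+-\mu_{f'}^-)\big|^2\ge Q(f-f')\ge\lambda_i/4\qquad(f\ne f').$$
Hence $|\mu_f^\pm-\mu_{f'}^\pm|^2\ge\lambda_i/16$ for at least one of the two signs.

Round $x$ down to a fine grid containing $y_1,\dots,y_j$, and call the result $\tilde x$. Since $x$ is continuous, $\tilde x$ takes each of these values on an interval of positive length. Insert point masses in our towers at all the other levels of $\tilde x$, which does not change the kernel.

By (2.3), the pairs just found have $d_{\tilde x}\ge\lambda_i/32$. By (1.3), they have $d_x>\lambda_i/40$ if the grid is fine enough.

Now take a covering by $N$ balls of radius $\lambda_i/80$. Assign to each $f$ a ball containing $\mu_f^+$ and a ball containing $\mu_f^-$. This assignment is injective, so $N^2\ge2^i$. ∎

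*Proof of Theorem 4.1(b).* Take $y_1>\dots>y_{n+1}$ with spacing $\eta/n$ in the upper half of $I$. For $e=2,\dots,n+1$, let $\nu_e\in\mathcal P_{n+1}$ be the tower in which the magnetization is a fair sign, drawn at height $e$. All its other levels are point masses.

For $1\le l\le n$, consider the two-leaf shape that branches at height $l+1$. It has weight $p_l(2)=\eta/(2n)$, and its moment at $\nu_e$ is $\mathbf 1_{e>l}$. The $n\times n$ triangular matrix of ones has singular values
$$\Big(2\sin\frac{(2i-1)\pi}{4n+2}\Big)^{-1}\ge\frac n{\pi i}.$$
Keep only these shapes in (2.2). Restricting to functions of zero mean shifts the eigenvalues by at most one index, so
$$\lambda_i\ge\frac{\theta^2\eta}{2\pi^2(i+1)^2}\qquad(i<n).\tag{4.1}$$
Since $n$ is arbitrary, Lemma 4.3 gives $H_x(\varepsilon)\ge a\,\varepsilon^{-1/2}$ for small $\varepsilon$.

To improve the exponent we add further levels. From a family $(\nu_e)$ of height $j$, form the family of height $j+1$
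$$\nu_{e_1e_2}=\delta_{(\nu_{e_1}+\nu_{e_2})/2},\qquad(e_1,e_2)\in E^2 .$$
Write $k_{ab}=\kappa_j(\nu_{e_a},\nu_{e_b})$. Since $\kappa_j$ is affine in each argument, (2.1) shows that $\kappa_{j+1}(\nu_{e_1e_2},\nu_{e_3e_4})$ dominates, in the semidefinite order, the kernel
$$\frac{y_j-y_{j+1}}{32}\,(k_{13}+k_{14}+k_{23}+k_{24})^2 .$$

Test this kernel on symmetric functions on $E^2$ that have zero mean in each variable. Every term that omits one of $e_1,\dots,e_4$ vanishes, and the square reduces to $2k_{13}k_{24}+2k_{14}k_{23}$. The eigenvalues on this subspace are therefore
$$\frac{y_j-y_{j+1}}8\,\lambda_i\lambda_{i'},\qquad i\le i' .$$
For $0<s\le1$ put $Z=\sum_i\lambda_i^s$. By the min–max principle, the new family satisfies
$$Z_{\rm new}\ge\frac{y_j-y_{j+1}}{16}\,Z^2 .$$

Start from the family in (4.1), and repeat the construction with gaps $\eta2^{-k-1}$ for $k=0,1,\dots$. All levels stay in the closure of $I$. The numbers $Z'_k=\eta2^{-k-6}Z_k$ satisfy $Z'_{k+1}\ge(Z'_k)^2$.

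By (4.1) and the divergence of the harmonic series, we can fix $n$, and then $s\in(1/2,1)$, so that $Z'_0>1$. Consequently $Z_k\to\infty$.

Choose $s'\in(1/2,s)$, and suppose that $H_x(\varepsilon)\le\varepsilon^{-s'}$ for all small $\varepsilon$. Since $H_x$ is nonincreasing and vanishes for large $\varepsilon$, we get $H_x(\varepsilon)\le C\varepsilon^{-s'}$ for all $\varepsilon$. Lemma 4.3 then gives $\lambda_i\le C'i^{-1/s'}$ for every family. So $Z_k$ is bounded, which is a contradiction. The assertion holds with $\alpha=s'-1/2$. ∎

## 5. Non-Markovianity

Concetti stresses that the cavity field functional may depend on the whole past of the Brownian motion. Here we measure the cost of replacing this dependence by a finite memory. Let $S^*(\varepsilon)$ be the supremum of $S_x(\varepsilon)$ over all step POPs.

**Theorem 5.1.** There are $a,C>0$, depending only on $\beta$, such that for small $\varepsilon$
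$$a\,\varepsilon^{-1/11}\le\log S^*(\varepsilon)\le C\varepsilon^{-1}\log^2(1/\varepsilon).$$
The upper bound is achieved by populations.

So the short descriptions of Theorem 4.1(a) cannot in general be given by listing a population or the transition matrices of a chain.

*Proof.* For the upper bound, round $x$ to a POP $\bar x$ with $\bar r\le C/\varepsilon$ steps, so that $|d_x-d_{\bar x}|\le\varepsilon/2$. Apply Lemmas 3.3 and 2.2 with $K$ of order $\log(1/\varepsilon)$. Every $m$ is then within $\varepsilon/2$, for $d_{\bar x}$, of a population of at most $(\bar r+2)^{K(\bar r+1)}$ fields.

Realize the first random choice of this population with the starting point. Realize each later choice with the increment over a single plateau of $x$ inside the corresponding plateau of $\bar x$. The resulting functional is a population of the same size for $x$, and its $d_x$-distance from $m$ is at most $\varepsilon$.

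For the lower bound, take $r=2D$ and $x_j=j/(r+1)$. Let $s_1,\dots,s_r$ be independent fair signs, with $s_j$ revealed at step $j$. Put
$$\xi_j=s_j,\qquad\xi_{D+j}=s_{D+j}\,\frac{1+s_j}2\quad(1\le j\le D),\qquad m=\frac1r\sum_{j=1}^r\xi_j .$$

Suppose that $d_x(m,m')\le\varepsilon$, where $m'$ is generated by a chain $Y_0,\dots,Y_r$ on $S$ states. Let $m'_j=\mathbb E[m'\mid Y_0,\dots,Y_j]$, which is a function of $Y_j$, and let $\xi'_j=r(m'_j-m'_{j-1})$. For $j\le D$ consider
$$\mathbb E\big((\xi'_j)^2-1\big)^2\qquad\text{and}\qquad\mathbb E\big(2(\xi'_{D+j})^2-1-\xi'_j\big)^2 .\tag{5.1}$$
The corresponding quantities for $m$ vanish.

The mean of a product of $k$ of the variables $m'_i$ is a moment of size $k$, for a shape whose leaves split off one at a time from a single branch. So the quantities (5.1) are affine combinations of moments of size at most $4$, with coefficients of total absolute value at most $Cr^4$.

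By (2.3) and Lemma 2.1 with $\Delta=1/(r+1)$, each such moment differs from that of $m$ by at most $Cr^{3/2}\varepsilon^{1/2}$. We can therefore choose $D$ of order $\varepsilon^{-1/11}$ so that both quantities (5.1) are at most $1/100$.

Let $\zeta_j\in\{\pm1\}$ be the sign of $\xi'_j$. Since $|\zeta_j-\xi'_j|\le|(\xi'_j)^2-1|$, we have $\mathbb E(\zeta_j-\xi'_j)^2\le1/100$. As $\xi'_j$ is a martingale increment, the conditional mean of $\zeta_j$ given $Y_0,\dots,Y_{j-1}$ has second moment at most $1/100$. A sign with mean $u$ has Shannon entropy at least $1-u^2$ bits. Hence
$$\mathrm{Ent}(\zeta_1,\dots,\zeta_D)\ge0.99\,D .$$

On the other hand, by the Markov property,
$$\hat\zeta_j=\mathbb E\big[2(\xi'_{D+j})^2-1\,\big|\,Y_0,\dots,Y_D\big]$$
is a function of $Y_D$. By (5.1), Jensen's inequality and the triangle inequality, $\mathbb E(\hat\zeta_j-\zeta_j)^2\le4/100$. So the sign of $\hat\zeta_j$ differs from $\zeta_j$ with probability at most $0.04$. Fano's inequality gives $\mathrm{Ent}(\zeta_j\mid Y_D)\le0.25$. Therefore
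$$\frac{\log S}{\log 2}\ge\mathrm{Ent}(Y_D)\ge\mathrm{Ent}(\zeta_1,\dots,\zeta_D)-\sum_{j\le D}\mathrm{Ent}(\zeta_j\mid Y_D)\ge0.74\,D .\qquad∎$$

# Part III. Conclusions

## Conclusions and outlooks

We have measured the Mézard–Parisi order parameter through its effect on free energies, for bounded couplings and positive temperature. At any fixed number of steps, suitably weighted populations converge faster than every power of their size. Each additional step inserts one more logarithm in the order of convergence. With full RSB, the order parameter still has a description of $O(1/\varepsilon)$ bits, while an explicit population may have to be exponentially large in a power of $1/\varepsilon$.

Our lower bounds concern the hardest order parameter, and the minimizer of $\Phi$ may be easier to approximate. Our upper bounds show that short descriptions exist, but they do not provide an efficient way to find the minimizer.

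We have not determined the exact full-RSB exponent. For a continuous non-constant POP, Theorem 4.1 places
$$\limsup_{\varepsilon\to0}\frac{\log H_x(\varepsilon)}{\log(1/\varepsilon)}$$
in the interval $(1/2,1]$. Its value, and the behavior at zero temperature, remain open.
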